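# OPTIMAL SERVER AND WORKLOAD ALLOCATION WITHOUT PRODUCT FORM: LARGE BUFFERS AND NEARLY DETERMINISTIC SERVICE IN LOOPS AND LINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how $K$ servers and a given workload should be divided among $M$ stations to maximize throughput when service times need not be exponential. The stations form a closed loop or a line with equal finite buffers. Their service times have a common distribution up to scale, with finite positive variance. Numerical studies have led to the rule that all extra servers belong at one station, which in a line should be an end station (the L-phenomenon). We prove that every optimal solution puts the extra servers at one station once the population or the buffers are large enough. In a loop, a more unbalanced partition is then always better. In a line, the chosen station is an end station provided that $K$ is also large. We next show that the rule is false in general. For every $M\ge2$ and every buffer size, there are a value of $K$ and an Erlang distribution for which the balanced line beats every line that follows the rule. Finally, with no buffers and deterministic service subject to rare short delays, we find the first-order throughput loss of every partition. It is proportional to $K/g-1$, where $g$ is the greatest common divisor of the numbers of servers.

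## 1. INTRODUCTION

Multi-server closed queueing networks are a standard model for grouping and loading machines in manufacturing systems. Under the product form (PF) assumption, throughput depends on the service times only through their means. Lee, Srinivasan and Yano [1988] use this assumption to characterize the optimal workloads by a fixed point equation: the share of the last customer held by a station equals its share of the workload. For first-come-first-served stations, however, PF requires exponential service, whereas automated machines are nearly deterministic. It is therefore important to know which design rules survive without PF.

The best known rule favors imbalance. Stecke and Solberg [1985] conclude, largely from computed PF examples, that unbalanced server groups are better than balanced ones and that larger groups should receive more work per server. Dallery and Stecke [1990] study the same problem by decomposition. Calabrese [1992] proves the workload statement for open Jackson networks, and Green and Guha [1995] obtain majorization results for parallel facilities with Poisson demand. For lines with blocking, Hillier and So [1996] find numerically that all extra servers should go to one end station, which should then receive the most work per server. They call this the L-phenomenon. We know of no proof of these rules for loops with general service times or for lines with more than two stations.

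Two kinds of tools are available outside PF. Single-server networks with fixed routes are longest path problems (Glynn and Whitt [1991], Baccelli et al. [1992]), a fact used recently by Sra [2026] to prove convexity in the workloads. Large closed networks have Brownian limits (Harrison, Williams and Chen [1990], Chen and Mandelbaum [1991]), and in heavy traffic several servers act like one fast server (Iglehart and Whitt [1970]). We combine these ideas to optimize servers and workloads together.

We prove the rule for large buffers and disprove it for nearly deterministic service. The positive result comes from the equation of Lee, Srinivasan and Yano, one side of which ceases to depend on the numbers of servers in the limit. The negative results come from synchronization. A single-server station locks all the servers of a neighboring group to one clock, so that a delay to one of them delays them all. Equal groups avoid this.

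Section 2 defines the model. Section 3 treats large buffers. Section 4 treats service times with small variance, and Section 5 treats rare delays. Section 6 summarizes the results and their limits. The longer proofs are in the Appendix.

## 2. THE MATHEMATICAL MODEL

Customers visit stations $1,\dots,M$ in order, where $M\ge2$. Station $i$ has $S_i\ge1$ identical servers and workload $W_i>0$. The $n$th service started there lasts $X_i(n)=W_iY_i(n)$. The $Y_i(n)$ are independent copies of a positive variable $Y$ with mean 1 and standard deviation $\sigma\in(0,\infty)$. We write $Y=1+\sigma Z$.

A family of distributions of $Y$ is *regular* if $\sigma$ is bounded and the variables $Z^2$ are uniformly integrable. Any single distribution forms a regular family, and so do all the Erlang distributions together.

We consider two networks. In both we call the integer $B\ge0$ the buffer size, and we put $K=\sum_iS_i$.

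- The *loop* is a closed cyclic network with $N=K+B$ customers, initially at station 1.
- The *line* starts empty and has an unlimited supply of customers. There are $B$ waiting places between consecutive stations. A finished customer who finds no room blocks its server.

Let $A_i(t)$ and $D_i(t)$ count the services started and completed at station $i$ by time $t$. A schedule is *feasible* if at all times

$$A_i\le D_i+S_i,\qquad A_i\le D_{i-1}\quad(i>1),\tag{1}$$

$$A_1\le D_M+N\ \ \text{(loop)},\qquad A_i\le A_{i+1}+S_i+B\quad(i<M)\ \ \text{(line)}.\tag{2}$$

The network starts every service as early as these constraints allow. If $\tau_i(n)$ and $C_i(n)$ are the times of the $n$th start and the $n$th completion at station $i$, then

$$\tau_i(n)=\max\{C_i(n-S_i),\ C_{i-1}(n),\ \tau_{i+1}(n-S_i-B)\}.\tag{3}$$

The last term is present only in the line, for $i<M$. We set $C_0(n)=C_M(n-N)$ in the loop and $C_0=0$ in the line. Times with nonpositive index are zero. Customers may overtake one another, so $C_i(n)$ need not equal $\tau_i(n)+X_i(n)$.

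### 2.1. Problem Formulation

The mean time per customer is $T(S,W)=\limsup_nE\tau_1(n)/n$, and the throughput is $1/T$. By (1) and (2), $A_j\le A_i+n_0$ for all $i,j$, where $n_0=K+MB$. Hence any station may be used to define $T$. Scaling the total workload to $K$, we obtain the following problem.

**P1:** Minimize $T(S,W)$

subject to: $\ \sum_iS_i=\sum_iW_i=K$, with $S_i$ a positive integer and $W_i>0$.

We call $S$ a *partition* and write $T^*(S)$ for the infimum over $W$. A partition is *extreme* if all stations but one have a single server. It is *balanced* if all the $S_i$ are equal.

### 2.2. Comparison of Schedules

The first lemma uses a standard sample path argument (compare Adan and van der Wal [1989]).

**Lemma 1.**

(a) No feasible schedule whose service times, in starting order, are at least the $X_i(n)$ makes its $n$th start at station $i$ before $\tau_i(n)$.

(b) Lengthening services delays $\tau_i(n)$ by at most the total added to the services of index at most $n+n_0$. In particular, replacing $X$ by $X'$ changes $T$ by at most $\sum_iE|X_i-X_i'|$.

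(c) We have $T\ge\max_iW_i/S_i\ge1$, and

$$|W_i/S_i-1|\le K(T-1).\tag{4}$$

**Proof:** (a) Suppose otherwise. Take the earliest start of the other schedule that is too early, at time $t$, breaking ties by the largest $i$. At time $t$ the network has at least as many completions as the other schedule at every station. It also has at least as many starts at station $i+1$. All terms in (3) are therefore at most $t$, a contradiction.

(b) Let a service that ended at time $t$ be lengthened by $\Delta$. Postponing by $\Delta$ every start at or after $t$ gives a feasible schedule. Apply (a), one service at a time. Services of index above $n+n_0$ do not start before $\tau_i(n)$ and do not affect it.

(c) At time $\tau_i(n)$, all but at most $S_i$ of the first $n-1$ services are complete, and the longest of them has mean $o(n)$. This gives $T\ge W_i/S_i$. The rest follows from $\sum_i W_i=\sum_i S_i$. ■

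If a feasible schedule chooses its starts from the past alone, its service times in starting order are again independent with the given laws. Such a schedule therefore gives an upper bound on $T$. Since $T=1$ corresponds to fully busy servers, we call $T-1$ the *loss*.

**Lemma 2.** Let $Y$ and $B$ vary, with $Y$ in a regular family and $\sigma/(B+1)\to0$. Then $Y$ can be clipped so that $|Y-1|$ is surely $o(B+1)$. The clipping changes the mean of $Y$ and the value of $T$ by $o(\sigma^2/(B+1))$, and the variance of $Y$ by $o(\sigma^2)$.

**Proof:** Project $Y$ onto $[1-y,1+y]$, where $y=\epsilon(B+1)$. The mean absolute change is at most $(\sigma^2/y)E[Z^2;|Z|>y/\sigma]$. For fixed $\epsilon$ the expectation tends to zero, which also controls the variance. Let $\epsilon\to0$ slowly and use Lemma 1(b). ■

## 3. LARGE BUFFERS

### 3.1. A Brownian Path Problem

Consider a finite, strongly connected directed graph with a toll on each arc, such that every cycle has positive total toll. A *path* on $[0,t]$ consists of a walk $v_0,\dots,v_m$ and times $0=t_0\le\dots\le t_{m+1}=t$. Given functions $x_v$, its value is

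$$\sum_{r=0}^m\big[x_{v_r}(t_{r+1})-x_{v_r}(t_r)\big]$$

less the tolls of the walk. Let $\Lambda_t(\theta)$ be the best value when $x_v(t)=\beta_v(t)-\theta_vt$ and the $\beta_v$ are independent standard Brownian motions. Its mean is finite, by (12) in the Appendix.

A path can be cut at any time, and paths on adjacent intervals can be joined for a bounded toll. Hence $\Gamma(\theta)=\lim_tE\Lambda_t(\theta)/t$ exists, and

$$|E\Lambda_t(\theta)/t-\Gamma(\theta)|\le\kappa_0/t\tag{5}$$

with $\kappa_0$ independent of $\theta$. The function $\Gamma$ is convex and satisfies $\Gamma(\theta)\ge-\min_v\theta_v$. Adding a constant to every $\theta_v$ subtracts it from $\Gamma$.

The discrete version has nodes $(v,n)$, where $n$ is called the level. A path has two kinds of move. It may go from $(v,n)$ to $(v,n+1)$ and collect a random reward. It may instead follow an arc $e=(v,v')$ to $(v',n+\ell_e)$, where $\ell_e\ge0$, and pay the toll. The rewards are independent, and their law depends only on $v$. Let $\gamma$ be the growth rate per level of the expected best value. It does not depend on the end vertices.

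**Lemma 3.** Let $h\to0$. Suppose that the rewards at $v$ have mean $-h(\theta_v+o(1))$ and variance $h(1+o(1))$, and are surely $o(1)$. Suppose also that $h\ell_e\to0$ and that the tolls converge to those of the Brownian problem. Then $\gamma/h\to\Gamma(\theta)$.

The proof is given in the Appendix.

**Lemma 4.** The function $\Gamma$ is differentiable.

**Proof:** On $[0,t]$, write $\beta_v(s)$ as a Brownian bridge plus $sG/\sqrt t$, with $G$ an independent standard normal variable. Then

$$E\Lambda_t(\theta+ue_v)/t=E\psi(u-G/\sqrt t)$$

for a function $\psi$ with Lipschitz constant 1. The second derivative in $u$ is therefore at most $\sqrt t$. By (5),

$$\Gamma(\theta+ue_v)+\Gamma(\theta-ue_v)-2\Gamma(\theta)\le u^2\sqrt t+4\kappa_0/t .$$

With $t=u^{-4/3}$ the right side is $o(u)$ as $u\downarrow0$. Thus the convex function $\Gamma$ has all its partial derivatives, and so is differentiable. ■

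For our networks the vertices are the stations, and each arc $i\to i+1$ is free. The loop also has the arc $M\to1$, and the line has the arcs $i+1\to i$. These arcs have toll 1. The graph, and hence $\Gamma$, depends on neither $S$ nor $Y$.

**Lemma 5.** Fix $S$, and let $B\to\infty$ with $Y$ in a regular family. If $W_i=S_i\big(1-\sigma^2(\theta_i+o(1))/B\big)$ for each $i$, then

$$T(S,W)=1+\frac{\sigma^2}{B}\big(\Gamma(\theta)+o(1)\big).$$

**Proof:** By Lemma 2 we may assume that every service lasts at most $\xi=o(B)$. Let $U_i(m,n)=\sum_{l=m}^{n-1}X_i(l)/S_i$. At most $S_i$ services are unfinished at any time, so

$$\tau_i(n)\ge\tau_i(m)+U_i(m,n)-\xi\qquad(m\le n).\tag{6}$$

If $\tau_i(l)=C_i(l-S_i)$ for $m<l\le n$, then all the servers are busy between $\tau_i(m)$ and $\tau_i(n)$. In that case

$$\tau_i(n)\le\tau_i(m)+U_i(m,n)+\xi.\tag{7}$$

Also $\tau_i(n)\le C_i(n)\le\tau_i(n)+\xi$.

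Form the discrete problem with rewards $X_i(n)/S_i-1$. Put $\ell_e=0$ on $i\to i+1$, $\ell_e=N$ on the return arc of the loop, and $\ell_e=S_i+B$ on the arc $i+1\to i$ of the line. By (3) and (6), $\tau_1(n)-n$ is at least the best value with tolls $\ell_e+\xi$, up to a constant.

For the reverse inequality, trace (3) backwards from $(1,n)$. Stay at a station while the first term attains the maximum, and otherwise follow the arc whose term attains it. By (7), $\tau_1(n)-n$ is at most the best value with tolls $\ell_e-2\xi$, up to a constant.

Divide rewards and tolls by $B$, and apply Lemma 3 to both problems with $h=\sigma^2/B^2$. ■

### 3.2. Characteristics of Optimal Allocations

For real $S_i>0$ with sum $K$, define

$$f(S)=\min_\theta\Big\{\Gamma(\theta)+\frac1K\sum_iS_i\theta_i\Big\}.\tag{8}$$

The objective is unchanged when a constant is added to every $\theta_i$. The minimum is attained because $\Gamma(\theta)\ge-\min_i\theta_i$. By Lemma 4, a minimizer satisfies

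$$-\frac{\partial\Gamma}{\partial\theta_i}(\theta)=\frac{S_i}K,\qquad i=1,\dots,M.\tag{9}$$

This is the counterpart of the equation $Q_i(N)-Q_i(N-1)=W_i/K$ of Lee, Srinivasan and Yano, where $Q_i$ is the mean queue length. In both, the left side is the elasticity of $T$ with respect to $W_i$. The left side of (9) does not involve $S$.

Recall that $S'$ *majorizes* $S$ if $S$ is a convex combination of permutations of $S'$.

**Theorem 1.** Fix $M$, $K$ and a regular family. For the loop and for the line, $f$ is strictly concave, and as $B\to\infty$,

$$T^*(S)=1+\frac{\sigma^2}B\big(f(S)+o(1)\big)$$

uniformly over the family. There is a $B_0$ such that the following hold for every $B\ge B_0$ and every distribution in the family.

(a) Every optimal partition is extreme.

(b) In the loop, $T^*(S')<T^*(S)$ whenever $S'$ majorizes $S$ and is not a permutation of it.

(c) In the loop, the optimal workloads for any partition satisfy $W_i/S_i>W_j/S_j$ whenever $S_i>S_j$.

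**Proof:** Write $W_i=S_i(1-\sigma^2\theta_i/B)$, so that the workload constraint is $\sum_i S_i\theta_i=0$. Lemma 5 with $\theta=0$ gives $T^*-1=O(\sigma^2/B)$. By (4) we may restrict $\theta$ to a fixed compact set, on which the minimum is attained by Lemma 1(b). Lemma 5, applied along subsequences, now gives the expansion. It also shows that limit points of optimal $\theta$ minimize (8).

The function $f$ is concave, being a minimum of affine functions of $S$. Suppose that it is affine on a segment from $S'$ to $S''$. A minimizer for the midpoint is then a minimizer for both ends, and (9) gives $S'=S''$. Thus $f$ is strictly concave.

If $S_i,S_j\ge2$ for some $i\ne j$, then $S$ is the midpoint of the partitions $S\pm(e_i-e_j)$. One of these has a strictly smaller value of $f$. There are finitely many partitions, so (a) follows.

In a loop of exponential single servers, the product form shows that $T$ is symmetric in the workloads (Gordon and Newell [1967]). By Lemma 5 the function $\Gamma$ of the loop is symmetric, and hence so is $f$. Strict concavity now gives (b).

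For (c), let $S_i>S_j$ and let $\theta$ minimize (8). If $\theta_i>\theta_j$, exchanging them lowers the objective. If $\theta_i=\theta_j$, symmetry contradicts (9). Hence $\theta_i<\theta_j$ at every minimizer, and (c) follows. ■

### 3.3. The Location of the Extra Servers in a Line

Suppose that station $j$ has the extra servers and $K$ is large. This station must almost never be idle, so the others must be made faster. A station $r$ buffers away needs $\theta_i-\theta_j$ to be about $(\log K)/r$. The resulting loss is proportional to $\sum_{i\ne j}1/|i-j|$, which is smallest at the ends.

**Theorem 2.** For each $M$ there is a $K_0$ with the following property. Fix $K\ge K_0$ and a regular family. For all sufficiently large $B$ and every distribution in the family, every optimal solution of P1 for the line gives all the extra servers to station 1 or to station $M$. That station has strictly the largest workload per server.

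The proof is given in the Appendix.

## 4. NEARLY DETERMINISTIC SERVICE TIMES

In this section $K=sM$ for an integer $s$. We denote the balanced partition by $S^{\rm bal}$ and any extreme partition by $S^{\rm ext}$. With $M$, $B$ and $K$ fixed, $Y$ runs through a sequence in a regular family with $\sigma\to0$. Erlang distributions of increasing order are an example.

### 4.1. Networks with Buffers

**Theorem 3.** Let $B\ge1$, and let $K$ be sufficiently large in terms of $M$ and $B$. For the loop and for the line,

$$\limsup_{\sigma\to0}\frac{T^*(S^{\rm bal})-1}{\sigma^2}\le aK,\qquad\liminf_{\sigma\to0}\frac{T^*(S^{\rm ext})-1}{\sigma^2}\ge\frac{K\log K}{4(B+M+1)^3},$$

where $a$ is an absolute constant.

The proof is given in the Appendix. The theorem shows that the loss of the best extreme partition can exceed that of the balanced partition by any prescribed factor.

### 4.2. Networks without Buffers

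Let $B=0$, and let $S$ be any partition. Give the $n$th service at station $i$ the *nominal time* $t=n+S_1+\dots+S_{i-1}$. Denote this service by $[i,t]$, and call $x(i,t)=\tau_i(n)-t$ its *lateness*. We consider only $t>K$.

We say that $[i,t]$ *precedes* $[i',t+S_i]$ in the following cases:

- in the loop, when $i'=i$ or $i'=i+1$ modulo $M$;
- in the line, when $i'\le i+1$.

By (3), the second service then starts no earlier than $C_i(n)$. For $i'<i$ in the line this uses the last term of (3), which gives $x(i-1,t)\ge x(i,t)$. A *chain* is a sequence of services, each of which precedes the next. Only $n-1$ services have index below $n$, so

$$C_i(n)\ge\min_{l\ge n}\{\tau_i(l)+X_i(l)\}.\tag{10}$$

**Lemma 6.** Let $g=\gcd(S_1,\dots,S_M)$. Suppose that, for each $i$, every service at station $i$ lasts at least $S_i-\epsilon$, where $\epsilon\ge0$. There is an $L_0$, depending only on $S$, such that

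$$x(i',t')\ge x(i,t)-(t'-t)\epsilon$$

whenever $t'-t\ge L_0$ and $g$ divides $t'-t$.

**Proof:** By (10), each link of a chain lowers the lateness by at most $\epsilon$. A chain can go from $i$ to $i'$ through all the stations and can repeat any station at will. Every large multiple of $g$ is a nonnegative integer combination of the $S_j$. Hence there is a chain from $[i,t]$ to $[i',t']$, and it has at most $t'-t$ links. ■

**Theorem 4.** Consider the line with $B=0$, and suppose that $Z$ converges in distribution to $Z_0$. Let $\mu$ be the expected maximum of $M$ independent copies of $Z_0$, and let $\nu$ be the mean of the top fraction $1/M$ of its distribution. Then $\nu>\mu$, and

$$T^*(S^{\rm bal})\le1+\sigma\mu+o(\sigma),\qquad T^*(S^{\rm ext})\ge1+\frac{K-M+1}K\,\sigma\nu+o(\sigma).$$

**Proof:** Let $F$ be the distribution function of $Z_0$, which has variance 1. Then

$$\nu-\mu=\int\big[F^M-(1-M(1-F))^+\big]\,dz>0,$$

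since the integrand is positive wherever $0<F<1$. This comparison is that of Lai and Robbins [1976].

For $S^{\rm bal}$, take $W_i=s$ and run $s$ separate single-server lines. Pace each one as in Muth [1973], so that its stations start together when all have finished. The combined schedule is feasible. A beat has mean $s(1+\sigma\mu+o(\sigma))$, which gives the upper bound.

Now let station $j$ have $k=K-M+1$ servers. We may assume that $T-1=O(\sigma)$. By (4) and Lemma 2, we may then assume that every service at station $i$ lasts $S_i+o(1)$.

*Step 1: overtaking does not shorten a chain.* Let $[i_r,t_r]$, $r\ge0$, be a chain with $t_0=K+1$ and service times $X_r$. Put $y_r=y_0+\sum_{q<r}(X_q-S_{i_q})$. We claim that

$$x(i_r,t_r)\ge y_r\quad\text{for all }r.\tag{11}$$

Choose the constant $y_0$ so that (11) holds whenever $t_r\le t_0+L_0+K$, and continue by induction from $r$ to $r+1$. Some earlier member of the chain has $t_r-t_q\in[L_0,L_0+K]$. Since $g=1$, Lemma 6 gives

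$$x(i_r,t_r+1)\ge y_q-o(1)=y_r-o(1).$$

Every service of higher index at station $i_r$ therefore ends after $t_r+1+y_r+X_r-o(1)$. The minimum in (10) is thus at least $t_r+y_r+X_r$, which proves (11) for $r+1$.

*Step 2: a slow chain.* Mark the time $t$ if the duration of $[j,t]$ lies in the top fraction $1/M$ of its distribution, randomizing at atoms. At a marked time the chain uses station $j$. At an unmarked time it uses a single-server station. It thus consists of independent rounds, each with $\rho$ single-server steps followed by one step at $j$. Here $P(\rho\ge r)=\alpha^r$, where $\alpha=1-1/M$.

In each round choose a target $i^*\ne j$, independently of everything else. If $i^*>j$, the $\rho$ steps visit $j+1,j+2,\dots$ and remain at $i^*$ once it is reached. If $i^*<j$, use the mirror image of this sequence in reverse order. Both choices respect precedence.

Consider a side of $j$ with $m\ge1$ stations. Let the target lie on that side, at distance at least $r$, with probability

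$$\pi_r=\frac{m-r+1}{M\alpha^r},\qquad1\le r\le m.$$

These numbers decrease in $r$, and the values $\pi_1=m/(M-1)$ sum to 1 over the two sides. They therefore define a distribution. The expected number of steps on that side at distance at least $r$ is $\pi_rE(\rho-r+1)^+=m-r+1$. So each single-server station is used once per round on average.

A round consequently has mean nominal length $K$, and its mean total service time is

$$\sum_{i\ne j}W_i+W_j(1+\sigma\nu)+o(\sigma)=K+k\sigma\nu+o(\sigma).$$

The lower bound follows from (11), the law of large numbers and Fatou's lemma. ■

**Corollary 1.** For every $M\ge2$ and $B\ge0$, there are a value of $K$ and an Erlang distribution for which the balanced line has higher optimal throughput than every extreme line. The same holds for the loop when $B\ge1$.

**Proof:** Take $K$ large in Theorem 3 or Theorem 4, and then take the Erlang order large. ■

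Small systems already show the effect. For Erlang distributions $Z_0$ is normal. With $M=2$ and $K=4$, the coefficients in Theorem 4 are $0.564$ and $0.598$. With $M=3$ and $K=9$, they are $0.846$ and $0.848$. Thus, in unbuffered lines with high Erlang order, $(2,2)$ beats $(3,1)$ and $(3,3,3)$ beats $(7,1,1)$.

## 5. DETERMINISTIC SERVICE WITH RARE DELAYS

In this section we rank all partitions for one kind of nearly deterministic service. Each service is delayed with a small probability $\eta$. Precisely,

$$Y=\frac{1+IV}{1+\eta EV},$$

where $I$ is a Bernoulli variable with mean $\eta$, and $V$ is an independent variable with a fixed distribution on $(0,1/K]$.

**Theorem 5.** Let $B=0$. For the loop and for the line, and for every partition $S$,

$$T^*(S)=1+\eta\,EV\left(\frac K{\gcd(S_1,\dots,S_M)}-1\right)+o(\eta)\qquad(\eta\to0).$$

For small $\eta$, every optimal partition therefore maximizes the greatest common divisor. If $M$ divides $K$, the balanced partition is the only optimal one.

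**Proof:** Let $g$ be the greatest common divisor. By rescaling time, it suffices to show that $T^*=1+\eta K\,EV/g+o(\eta)$ when $Y=1+IV$.

For the upper bound take $W=S$, and split the network into $g$ equal copies. Without delays, a copy can make its $n$th start at station $i$ at time $gn+S_1+\dots+S_{i-1}$. By Lemma 1(b), delays add at most $\eta K\,EV$ per customer to each copy in the long run. Hence $T\le1+\eta K\,EV/g$.

For the lower bound, (4) lets us assume that $W_i=S_i+O(\eta)$. Choose a station $u$ with $W_u\ge S_u$, and put

$$\Phi(t)=\sum_{l=0}^{g-1}x(u,t+l).$$

Fix a large multiple $L$ of $S_u$. By (10), we always have $\Phi(t+L)\ge\Phi(t)$.

Let $L_1=L_0+2K$. Suppose that a service $[i,t^*]$ with $t+L_1\le t^*<t+L-L_1$ is delayed, with value $V$. We show that $\Phi(t+L)\ge\Phi(t)+S_iV-O(\eta)$. Errors $O(\eta)$, which may depend on $L$, are omitted in the next two paragraphs.

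For an integer $t'$, let $\phi(t')=t'+x(u,t+l)$, where $0\le l<g$ and $l\equiv t'-t\pmod g$. Let $\psi(t')=\max_{0\le r<g}\phi(t'-r)$. Then $\psi\ge\phi$, the function $\psi$ is nondecreasing, and $\psi(t'+g)=\psi(t')+g$. Starting times increase with the index. Lemma 6 therefore shows that $[i,t']$ starts no earlier than $\psi(t')$, for $t^*\le t'\le t^*+g$.

The delayed service thus ends no earlier than $\psi(t^*)+S_i+S_iV$. For $0<r<g$, the service $[i,t^*+r]$ ends no earlier than $\psi(t^*+r)+S_i$. All later services end no earlier than $\psi(t^*)+g+S_i$. The last bound is the largest, because $S_iV\le1\le g$. If $n$ is the index of the delayed service, it follows that

$$\sum_{r=0}^{g-1}C_i(n+r)\ge\sum_{r=0}^{g-1}\big(\psi(t^*+r)+S_i\big)+S_iV.$$

By (3), $\sum_{r<g}x(i,t^*+S_i+r)\ge\Phi(t)+S_iV$. Lemma 6, applied to each residue class, carries this bound to $\Phi(t+L)$.

Restricting attention to the event that exactly one service in the window is delayed, we obtain

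$$E\Phi(t+L)-E\Phi(t)\ge(L-2L_1)\,\eta K\,EV-O(\eta^2).$$

Hence $T-1\ge(1-2L_1/L)\,\eta K\,EV/g-O(\eta^2)$. Let $\eta\to0$ and then $L\to\infty$. ■

An extreme partition has $g=1$, so to first order no partition is worse.

## 6. CONCLUSION

We studied the joint allocation of servers and workloads in loops and finite-buffer lines with general service times. For fixed $K$ and large buffers, the extra servers belong at one station. In a loop the rules of Stecke and Solberg then hold in full, and in a line the L-phenomenon holds if $K$ is large. No fixed buffer size guarantees the L-phenomenon for all $K$, even among Erlang distributions. With no buffers and rare short delays, the best partitions are those with the largest greatest common divisor.

These results are asymptotic, and the thresholds $B_0$ and $K_0$ are not explicit. They do not cover random routing or exponential service with small buffers. For a line with $K<K_0$ and large buffers, we have shown that one station receives the extra servers, but not that it is an end station.

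## APPENDIX

**Proof of Lemma 3:** Place level $n$ at time $nh$, and let $x_v$ be the cumulative reward at $v$. Let $\Lambda^h_t$ be the best value on $[0,t]$, allowing a path to begin and end within $\max_e\ell_e$ levels of the endpoints.

Decomposing a walk into cycles gives constants $\kappa>0$ and $\kappa'$ such that a walk with $m$ arcs has toll at least $\kappa m-\kappa'$, for all small $h$. Cut $[0,t]$ each time some $x_v$ has moved by $\kappa/8$ since the last cut, and let $J$ be the number of pieces. On each piece every $x_v$ oscillates by at most $\kappa/2$. A path with $m$ arcs splits into at most $m+J$ stretches, each at one vertex and in one piece. Hence

$$\text{value of the path}\le\kappa(J-m)/2+\kappa'.\tag{12}$$

The times between cuts are independent and identically distributed. By Kolmogorov's inequality, they exceed some fixed positive number with probability at least $1/2$. Thus $EJ^2$ is bounded uniformly in $h$. The same argument applies in the Brownian problem. Since $\Lambda^h_t\ge x_v(t)$, the variables $\Lambda^h_t$ are uniformly integrable.

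By the functional central limit theorem, we may assume that $x_v(s)\to\beta_v(s)-\theta_vs$ uniformly on $[0,t]$, almost surely. Then $J$ stays bounded, so by (12) only finitely many walks can be optimal. For each walk the best value converges, since the skipped times $h\ell_e$ vanish. Therefore $E\Lambda^h_t\to E\Lambda_t(\theta)$.

Finally, a long discrete path can be cut at multiples of $t$. Conversely, paths on adjacent intervals can be joined by replacing an initial part of the second, of duration $o(1)$, with a connecting walk. End vertices can be changed in the same way. By (12) on a unit interval, each such operation costs at most a constant in mean, independent of $t$ and $h$. Hence $|\gamma/h-E\Lambda^h_t/t|=O(1/t)$. Let $h\to0$ and then $t\to\infty$. ■

The remaining proofs use three known facts.

- *Borell-TIS inequality* (Adler and Taylor [2007], Theorem 2.1.1). If $G$ is the finite supremum of a centered Gaussian process with variances at most $v$, then $P(G>EG+y)\le e^{-y^2/2v}$ for $y>0$. Consequently
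$$E(G-EG-y)^+\le(v/y)\,e^{-y^2/2v}.\tag{13}$$
- *Sudakov-Fernique inequality* (ibid., Theorem 2.2.3). Increasing the variances of all differences of a centered Gaussian process does not decrease its expected supremum.
- *Baryshnikov [2001].* For a walk through $n$ distinct vertices on $[0,1]$, without drifts or tolls, the best value has the law of the largest eigenvalue of an $n\times n$ GUE matrix. Its mean is therefore at most $a_0\sqrt n$, with $a_0$ an absolute constant.

**Lemma 7.** For any fixed walk with $m$ arcs, the best value on an interval of length $t$, without drifts or tolls, has mean at most $a_0\sqrt{(m+1)t}$.

**Proof:** For two timings of the walk, the variance of the difference of values is twice the time they spend at different vertices. Giving each visit its own Brownian motion can only increase this variance. Apply the last two facts. ■

**Proof of Theorem 2:** Let $S^j$ be the extreme partition with its extra servers at $j$, and let $H_j=\sum_{i\ne j}1/|i-j|$. Note that $H_j>H_1$ for $1<j<M$.

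*Step 1: $Kf(S^1)\le(H_1+o(1))\log K$ as $K\to\infty$.* Fix $\epsilon>0$ and put $\lambda=(1+\epsilon)\log K$. Take $\theta_1=0$ and $\theta_{1+r}=\lambda/r$. By (8), it suffices to show that $K\Gamma(\theta)\to0$.

We may restrict attention to paths that begin and end at vertex 1. The value of such a path is the increment of $\beta_1$ plus the gains of its excursions from 1, measured relative to $\beta_1$. Divide time into cells of length $\Delta=\lambda^{-2}$. In each cell, at most one excursion starts there and ends in a later cell. The excursions wholly inside the cell together form one closed walk.

A closed walk with toll $u\ge1$ has $2u$ arcs, so there are at most $4^u$ of them. It stays within distance $r=\min(u,M)$ of vertex 1. Take a window of $p$ consecutive cells, of length $t=p\Delta$. Let $G$ be the best value of this walk on the window, without drifts or tolls, less the increment of $\beta_1$.

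An excursion that follows this walk and meets exactly these cells lasts at least $t-2\Delta$. Its gain is thus at most

$$\big(G-u-(\lambda/r)(t-2\Delta)\big)^+.\tag{14}$$

With $p=1$, this also bounds the combined gain inside one cell. Hence $\Gamma(\theta)$ is at most $\lambda^2$ times the sum of the means of (14) over all $p\ge1$ and all closed walks with $u\ge1$.

Put $y=u+\lambda t/r$. By Lemma 7, $EG\le a_0\sqrt{3ut}=O(y/\sqrt\lambda)$. Also $2\lambda\Delta/r\le2y/\lambda$ and $t/y\le M/\lambda$. The variances in $G$ are at most $2t$. By (13), the mean of (14) is therefore at most $\exp(-(1-o(1))y^2/4t)$, uniformly in $u$ and $p$. Moreover,

$$\frac{y^2}{4t}\ge\max\Big\{\frac{\lambda u}r,\frac{\lambda^2t}{4r^2}\Big\}\ge\max\Big\{\lambda,\ \frac{\lambda u}M,\ \frac p{4M^2}\Big\}.$$

For any small $\delta>0$ and large $K$, it follows that

$$\Gamma(\theta)\le\lambda^2e^{-(1-3\delta)\lambda}\sum_{u\ge1}4^ue^{-\delta\lambda u/M}\sum_{p\ge1}e^{-\delta p/4M^2}.$$

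This is $o(1/K)$ once $(1-3\delta)(1+\epsilon)>1$.

*Step 2: a lower bound.* Suppose that $f(S^j)\le f(S^1)$. Take a minimizer $\theta$ of (8) for $S^j$, shifted so that $\Gamma(\theta)=0$. Then $\theta\ge0$ and

$$\sum_iS^j_i\theta_i=Kf(S^j)=O(\log K).$$

In particular, $\theta_j=O(K^{-1}\log K)$.

Let $r=|i-j|\ge1$, and now put $\lambda=(1-\epsilon)\log K$. Suppose that $\theta_i\le\lambda/r$. Divide time into intervals of length $t=r^2/\lambda$. Consider the path that spends each interval at $j$ or at $i$, whichever is better after paying the round trip toll $r$. With $G$ standard normal, this path gives

$$0=\Gamma(\theta)\ge-\theta_j+\frac1tE\big(\sqrt{2t}\,G-2r\big)^+=-\theta_j+K^{-1+\epsilon+o(1)}.$$

This is impossible for large $K$. Hence $\theta_i\ge(1-o(1))(\log K)/|i-j|$ for all $i\ne j$, and $Kf(S^j)\ge(H_j-o(1))\log K$.

By Step 1, $j$ must be 1 or $M$ when $K$ is large, and every minimizer has $\theta_j<\theta_i$ for $i\ne j$. Theorem 1, with the convergence of optimal workloads shown in its proof, transfers both statements to large $B$. ■

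**Proof of Theorem 3:** By Lemma 2 we may assume that $Y=1+o(1)$ surely, with mean $1+o(\sigma^2)$ and variance $\sigma^2(1+o(1))$.

*The balanced partition.* Take $W_i=s$. Define a schedule of tasks $(i,n)$ as follows, ignoring tasks that do not exist. Task $(i,n)$ starts as soon as these conditions hold:

- tasks $(i,n-s)$ and $(i-1,n)$ are complete;
- in the line, task $(i+1,n-s-B)$ has started;
- in the loop, if $i=1$, task $(M,n-N)$ is complete.

Counting tasks shows that (1) and (2) hold, so this schedule gives an upper bound on $T$.

Subtract $n+is$ from the starting time of $(i,n)$. Up to a constant, the result is bounded by the value of a discrete path problem with vertices $(i,n\bmod s)$, levels $\lfloor n/s\rfloor$ and rewards $s(Y-1)$. The arcs to the next station have toll $o(1)$. The blocking or return arcs have toll $B+o(1)$. To make the graph strongly connected, add arcs $(i,l)\to(i,l+1\bmod s)$ with toll $B$. This can only raise the value. There are $s$ customers per level, so Lemma 3 with $h=s^2\sigma^2$ gives

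$$T-1\le s\sigma^2\big(\Gamma'+o(1)\big),$$

where $\Gamma'$ is the value $\Gamma(0)$ for this graph.

The graph has at most $K3^m$ walks with $m$ arcs, and each has toll at least $m/M-1$. Let $G_m$ be their best value on $[0,t]$ before tolls. Lemma 7, the Borell-TIS inequality and a union bound give

$$EG_m\le a_1\sqrt{(m+K)t}\le\frac{m+K}{2M}+\frac{a_1^2Mt}2,$$

with $a_1$ an absolute constant. By (13), $E(G_m-EG_m-t-m/2M)^+\le e^{-m/2M}$. Summing over $m$ gives $\Gamma'\le1+a_1^2M/2$. Since $sM=K$, the first bound follows.

*An extreme partition.* Let station $j$ have $k=K-M+1$ servers. Put $w=W_j/k$ and $b=B+M+1$. We may assume that $T-1=O(\sigma^2)$. By (4), $w=1+o(1)$, and every service at a single-server station lasts $w+o(1)$.

There are a single-server station $u$ and integers $p,p'\ge0$, with $p+p'\le k+b-1$, such that

$$\tau_j(n+p)\ge\tau_u(n),\qquad\tau_u(n+p')\ge C_j(n).\tag{15}$$

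Indeed, by (3) we may take $p+p'=N$ in the loop. In the line, take $u=j+1$ and $(p,p')=(k+B,0)$ if $j<M$. If $j=M$, take $u=M-1$ and $(p,p')=(0,k+B+1)$.

Fix $n$, and measure time from $\tau_u(n)$. By (15), $\tau_j(n+p+l)\ge lw-o(1)$ for $0\le l<k$. Compare station $j$ with an isolated station whose servers $l=0,\dots,k-1$ begin at times $lw$ and never idle afterwards. Give it the service times $X_j(n+p),X_j(n+p+1),\dots$ in starting order. Let $C^\circ(q)$ be the time of its $(q+1)$st completion. The argument of Lemma 1(a), followed by (15), gives

$$\tau_u(n+p+p'+q)\ge C_j(n+p+q)\ge C^\circ(q)-o(1).\tag{16}$$

The servers of the isolated station are independent renewal processes. Let $v=b^3/\log k$ and $m=\lceil v/(k\sigma)^2\rceil$. Write the $m$th completion time of server $l$ as $w(mk+l+\zeta_l)$. As $\sigma\to0$, the $\zeta_l$ converge in distribution to independent centered normal variables with variance $v$, and their second moments stay bounded. Put $\zeta^*=\max_l|\zeta_l|$ and $R=2b^2$.

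Let $\mathcal E$ be the event that $\zeta^*<R$ and that, for some $l^*$ with $b\le l^*<k-R$,

$$\zeta_l>b\quad(l^*-b\le l<l^*),\qquad\zeta_l>0\quad(l^*\le l<l^*+R).$$

In the normal limit, $P(\zeta^*\ge R)\le2k^{1-2b}$. A given $l^*$ succeeds with probability $k^{-1/2+o(1)}$ as $k\to\infty$, and the number of disjoint windows is of order $k$. The limiting probability of $\mathcal E$ therefore tends to 1 as $k\to\infty$. The second moment of the limiting $\zeta^*$ is $O(v\log k)=O(1)$.

On $\mathcal E$, consider the time $w(mk+l^*)$. Servers $l\ge l^*-b$ have completed at most $m-1$ services, and the others at most $m$. Thus, for $q=(m-1)k+l^*-b$,

$$C^\circ(q)\ge w(q+k+b).$$

Off $\mathcal E$, we use $q=(m-1)k$ and the bound $C^\circ(q)\ge w(q+k-\zeta^*)$.

Let $L=mk+p+p'$. Apply (16), followed by at most $k$ further services at $u$, to obtain

$$\tau_u(n+L)-\tau_u(n)\ge wL+w\,1_{\mathcal E}-w(b+\zeta^*)\,1_{\mathcal E^c}-o(1).$$

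By the Cauchy-Schwarz inequality, the mean of the right side is at least $wL+1/2$ when $k$ is large and $\sigma$ is then small. This holds for every $n$, so

$$T-w\ge\frac1{2L}=(1+o(1))\,\frac{\sigma^2k\log k}{2b^3}.$$

Finally, $W_i\le T$ for $i\ne j$, so $w\ge1-(M-1)(T-1)/k$. Hence $T-1\ge(k/K)(T-w)$, which gives the second bound for large $K$. ■
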